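# Eisenberg-Gale Markets: Rational Equilibria and Immunity to Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Eisenberg-Gale markets with any number of agents, whose feasible utilities form a down-closed polytope with rational data. We prove that such a market has rational equilibria for all rational moneys if and only if no coalition can ever make all its members strictly better off by reallocating its money, spending no more in total. If the market is irrational, then a coalition of at most four agents can do so, and four is best possible.

The proof yields a polynomial time test of rationality when the polytope is given by explicit inequalities in the utilities. With auxiliary variables the problem is coNP-complete. We also characterize the competition monotone markets, answering a question of Chakrabarty, Devanur and Vazirani, and show that they are all rational.

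## 1 Introduction

The equilibrium of an Eisenberg-Gale (EG) market maximizes $\sum_i m_i\log u_i$ over a polytope of feasible utilities, where $m_i$ is the money of agent $i$. Jain and Vazirani [JV10] introduced this class. It contains Fisher markets with linear or Leontief utilities, as well as Kelly's capacity allocation markets [Kel97].

Some EG markets have rational equilibria for all rational moneys, and others do not. Chakrabarty, Devanur and Vazirani [CDV06] proved that every market with two agents is of the first kind, and so showed that max-min theorems cannot be the explanation. In a separate part of their paper they studied how utilities respond to changes in money. We ask whether these two subjects are connected: *is the rationality of a market itself a monotonicity property?* We show that it is.

### 1.1 Rationality and collusion

Consider two links of capacities 1 and 2. Agent 1 uses the first, agent 2 the second, and agent 3 both:

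$$u_1+u_3\le 1,\qquad u_2+u_3\le 2 .$$

This market has two defects.

- With equal moneys, $u_3=1-1/\sqrt3$ is irrational.
- With moneys $(1,12,5)$ the utilities are $(\frac12,\frac32,\frac12)$, and with moneys $(8,5,5)$ they are $(\frac23,\frac53,\frac13)$. So agent 2 can hand most of her money to agent 1, and both gain.

Our main theorem says that an EG market has both defects or neither. In a rational market no set of agents can all gain by giving money away, whoever receives it and however large the gifts are.

The second defect is the *advantageous reallocation* discovered by Gale [Gal74] in exchange economies, a relative of the transfer paradox. Conditions for it are studied in [GL78, Rao92]. Rationality has its own literature [JV10, CDV06, Vaz12]. We know of no earlier link between the two.

Our link is a sign condition on the faces of the polytope. It is an analogue of Duffin's confluence condition for series-parallel networks [Duf65], and Lemma 4.1 is modeled on the flow comparison arguments used for Braess's paradox [Mil06]. The equivalence of the sign condition with rationality is assembled from known tools: Varchenko's correspondence between critical points and bounded regions [Var95], Hilbert's irreducibility theorem, and a theorem of Dong [Don06]. The related notion in statistics is maximum likelihood degree one [CHKS06, Huh14].

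### 1.2 Small coalitions and recognition

A face of dimension $d$ that violates the sign condition gives a profitable coalition of $d+1$ agents. Since the condition is not determined by the edges of a face, one might expect arbitrarily large coalitions to be needed. Our main technical result is that a minimal violating face has dimension at most four, however many agents there are. From this we deduce that four agents suffice. We also deduce that rationality can be tested in polynomial time for Leontief markets and for networks with fixed routes.

### 1.3 Competition monotonicity

A market is competition monotone if giving one agent more money never helps another. Polymatroids have this property [JV10], and they are the only uniform utility allocation markets that do [CDV06, CD09]. The property is also used in scheduling [IKM18, JLM25]. The authors of [CDV06] asked for a characterization among all EG markets. The answer is that every Pareto edge must change the utilities of exactly two agents. This is the Pareto version of the condition that defines polybasic polyhedra [FMTK04].

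## 2 Definitions and Results

We write $x(S)=\sum_{i\in S}x_i$ and $|m|=\sum_i m_i$. The coordinatewise product is $x\circ y$, and $x>0$ means that every coordinate is positive.

**Definition 2.1** *A* market *is a polytope $P\subseteq\mathbf R^n_+$ with rational data that is down-closed and contains a positive point. For moneys $m>0$, the* equilibrium *$u(m)$ is the maximizer of $\sum_i m_i\log u_i$ over $P$, and the* rates *are $r_i=m_i/u_i(m)$. The market is* rational *if $u(m)$ is rational for all rational $m>0$.*

This agrees with the definition by prices in [CDV06]. Rates are linear in the prices, and given the rates, prices can be found by a linear program.

**Definition 2.2** *A nonempty coalition $S$* can profit *if there are $m,m'>0$ that agree outside $S$, with $|m'|\le|m|$ and $u_i(m')>u_i(m)$ for all $i\in S$.*

**Definition 2.3** *A market is* transfer monotone *if, whenever $m'\ne m$ and $|m'|\le |m|$, some agent $i$ has both $m'_i<m_i$ and $u_i(m')\le u_i(m)$.*

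A vector $r$ *exposes* the face of $P$ on which $r\cdot u$ is maximized. A *Pareto face* is a face exposed by some $r>0$. Nonempty faces of Pareto faces are again Pareto faces.

**Definition 2.4** *A* corner *of an affine subspace $A\subseteq\mathbf R^n$ is a point of $A$ with inclusion-minimal support. Equivalently, it is the only point of $A$ at which some given set of coordinates vanishes. The space $A$ is* confluent *if all its corners are nonnegative. A face is confluent if its affine hull is.*

**Theorem 2.1** *For any market, the following are equivalent.*

*(a) It is rational.*

*(b) It is transfer monotone.*

*(c) No coalition can profit.*

*(d) Every Pareto face is confluent.*

Theorem 2.1 is proved in Sections 3 and 4.

**Theorem 2.2** *In every irrational market, some coalition of at most four agents can profit. There is an irrational market in which no coalition of at most three agents can profit.*

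Theorem 2.2 is proved in Section 5.

**Definition 2.5** *([JV10]) A market is* competition monotone *if $u_j(m)$ is nonincreasing in $m_i$ for all $j\neq i$.*

**Theorem 2.3** *A market is competition monotone if and only if the direction of every Pareto edge has exactly two nonzero coordinates. Every competition monotone market is rational.*

Theorem 2.3 is proved in Section 6.

**Theorem 2.4** *Rationality of a market $\{u\ge0: Cu\le \mathbf 1\}$, given by a rational matrix $C\geq 0$, can be decided in polynomial time. For markets given by linear inequalities with auxiliary variables, deciding rationality is coNP-complete, and so is deciding competition monotonicity.*

Theorem 2.4 is proved in Section 7.

### 2.1 Equilibria and corners

By the first-order conditions, for positive $u\in P$ and $r>0$, the point $u$ is the equilibrium for moneys $u\circ r$ if and only if it maximizes $r\cdot x$ over $P$. The next lemma shows that $u(m)$ is continuous. It also lets us build examples in which some agents have no money, and then give those agents a tiny amount.

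**Lemma 2.5** *Let $r>0$, and let $u$ maximize $r\cdot x$ over $P$. If positive vectors $m^k$ tend to $m=u\circ r$, then $u_i(m^k)\to u_i$ whenever $u_i>0$.*

**Proof:** Let $I$ be the support of $u$, and let $\bar u$ be a limit point of $u(m^k)$. The first-order conditions give $\sum_{I} m^k_iu_i/u_i(m^k)\le|m^k|$. So $\bar u$ is positive on $I$, and $\sum_I m_iu_i/\bar u_i\le|m|$. Also $\sum_I m_i\bar u_i/u_i\le r\cdot \bar u\le|m|$. Adding these, and using $t+1/t>2$ for positive $t\ne1$, we get $\bar u=u$ on $I$. ■

For a Pareto face $F$, we write $A$ for its affine hull and $L$ for the linear space parallel to $A$. Note that $0\notin A$. If $r$ exposes $F$, then so does every vector of $L^\perp$ close enough to $r$. Put

$$A^*=\{\nu:\ \nu\cdot x=1\text{ for all }x\in A\},$$

so that $A^{**}=A$. A corner of $A^*$ is a way of writing the constant function 1 on $A$ as a combination of coordinates that are linearly independent on $A$.

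**Lemma 2.6** *$A$ is confluent if and only if $A^*$ is.*

**Proof:** Let $v$ be a corner of $A$ with $v_i<0$. Among the coordinates vanishing at $v$, choose a basis $y_1,\dots,y_d$ of the affine functions on $A$ that vanish at $v$. Write $u_i=v_i+\sum_j c_jy_j$ on $A$. Then $1=(u_i-\sum_j c_jy_j)/v_i$ is a corner of $A^*$ with a negative entry. The converse follows from $A^{**}=A$. ■

## 3 Rationality and Confluence

**Lemma 3.1** *If every Pareto face is confluent, then the market is rational.*

**Proof:** Let $m>0$ be rational, and let $F$ be the face exposed by its rates. The equilibrium is a solution of the following system in complex unknowns:

$$x\in A\otimes\mathbf C,\qquad x_i\ne0\ \text{ for all } i,\qquad \sum_i m_ig_i/x_i=0\ \text{ for all } g\in L .$$

Let $x$ be any solution. Take $g=\operatorname{Im}x$. The imaginary part of the resulting equation is $\sum_i m_i(\operatorname{Im}x_i)^2/|x_i|^2=0$, so $x$ is real.

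We have $\sum_i m_iw_i/x_i=|m|$ for all $w\in A$. Hence the polyhedron $\{w\in A: w_i/x_i\ge0 \text{ for all } i\}$ is bounded. It contains $x$, and its vertices are corners of $A$, so $x>0$. Strict concavity now gives $x=u(m)$.

Thus the system is defined over $\mathbf Q$ and has a unique solution. That solution is fixed by every automorphism of $\mathbf C$, so it is rational. ■

For the converse we use two published results.

- *Hilbert irreducibility* [Ser92, Chapter 3]. Let $f\in\mathbf Q[m_1,\dots,m_n,T]$ be irreducible and of positive degree in $T$. The rational $m$ for which $f(m,T)$ is irreducible of the same degree are dense in $\mathbf R^n$.
- *Purity* [Don06]. In a real affine hyperplane arrangement, all maximal bounded cells have the same dimension. In particular, if there is a bounded region, then every vertex lies in the closure of one.

**Lemma 3.2** *In a rational market, every Pareto face $F$ that contains a positive point is confluent.*

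**Proof:** Consider the pairs $(u,r)$ where $u$ is in the relative interior of $F$ and $r>0$ exposes $F$. They form an open subset of the $n$-dimensional space $A\times L^\perp$. On this set the map $(u,r)\mapsto u\circ r$ is continuous and injective, so its image is open in $\mathbf R^n$.

Each function $u_i(m)$ is continuous and semialgebraic over $\mathbf Q$. So the image contains a ball on which $f_i(m,u_i(m))=0$ for every $i$, where $f_i$ is an irreducible rational polynomial of positive degree in its last variable. Since the market is rational, Hilbert irreducibility forces this degree to be one. Thus $h_i(m)u_i(m)=g_i(m)$ on the ball, for polynomials $g_i$ and $h_i\neq0$. The identity

$$h_i(x\circ\rho)\,x_i=g_i(x\circ\rho)$$

then holds on an open set of pairs $(x,\rho)\in A\times L^\perp$, and hence for all such pairs.

The nonconstant coordinates define a hyperplane arrangement in $A$. Fix $m>0$ with all $h_i(m)\ne0$. In each bounded region, $\sum_i m_i\log|x_i|$ has a maximizer $x$, and $\rho=(m_i/x_i)_i$ lies in $L^\perp$. The identity gives $x_i=g_i(m)/h_i(m)$, so there is at most one bounded region.

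The region of positive points is bounded, because $r\cdot x$ is constant on $A$. By purity, every corner lies in its closure. ■

## 4 Transfers and Coalitions

We first compare two equilibria on the same face, and then join arbitrary equilibria by a path.

**Lemma 4.1** *Let $A$ be confluent, $u,u'\in A$ and $r,r'\in L^\perp$. Suppose that every agent $i$ has $u_i'>u_i$ or $r_i'>r_i$. Then $r'\cdot u'>r\cdot u$.*

**Proof:** Let $S=\{i:u'_i>u_i\}$. Suppose that no point of $A$ vanishes on $S$. Then, on $A$, the constant 1 is a combination of the coordinates in $S$, so $A^*$ has a corner $\nu$ supported in $S$. By Lemma 2.6, $\nu\ge0$. This gives the contradiction $1=\nu\cdot u'>\nu\cdot u=1$.

Hence some corner $w$ of $A$ vanishes on $S$. It is nonnegative and nonzero, so $r'\cdot u'-r\cdot u=(r'-r)\cdot w>0$. ■

**Lemma 4.2** *If every Pareto face containing a positive point is confluent, then the market is transfer monotone.*

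**Proof:** Suppose that $m'\neq m$, that $|m'|\le|m|$, and that every agent with $m'_i<m_i$ gains utility. Take a little more money from these agents and spread it over all the others. By continuity, we may thus assume that every agent gains either utility or money. Let $(u,r)$ and $(u',r')$ be the utilities and rates at $m$ and $m'$. Every $i$ then has $u'_i>u_i$ or $r'_i>r_i$.

We can therefore choose $a_i>0$ with $r_i'(u_i')^{a_i}>r_iu_i^{a_i}$. For $t\in[0,1]$, let $c_i(t)$ increase linearly from $r_iu_i^{a_i}$ to $r_i'(u_i')^{a_i}$. Let $u^t$ maximize $\sum_ic_i(t)\phi_i(u_i)$ over $P$, where $\phi_i'(x)=x^{-a_i}$. Each $\phi_i$ is strictly concave with infinite slope at zero, so $u^t$ is unique, positive and continuous in $t$.

Put $r_i^t=c_i(t)(u_i^t)^{-a_i}$. By the first-order conditions, $u^t$ lies in the face exposed by $r^t$, and the path $(u^t,r^t)$ runs from $(u,r)$ to $(u',r')$. Since $c_i$ is increasing, for $s>t$ every $i$ has $u^s_i>u^t_i$ or $r^s_i>r^t_i$.

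Let $M(t)=r^t\cdot u^t$, and fix $t<1$. Choose $t_k$ strictly decreasing to $t$ so that all the $r^{t_k}$ expose the same face $F$. By continuity, $u^t\in F$ and $r^t\in L^\perp$. Lemma 4.1 gives $M(t_k)>M(t)$. So the continuous function $M$ attains its maximum only at 1. Hence $|m'|=M(1)>M(0)=|m|$, a contradiction. ■

Part (i) of the next lemma completes the main equivalence. Part (ii) is needed in Section 5.

**Lemma 4.3** *Let $F$ be a Pareto face of dimension $d$, exposed by $r>0$, and let $u$ lie in its relative interior.*

*(i) If $F$ is not confluent, then some coalition of $d+1$ agents can profit.*

*(ii) Let $S$ be a set of $d$ agents whose utilities are affine coordinates on $A$, and let $w\in A$ be the point where they vanish. If some $g\in L$ is nonnegative on $S$ and satisfies $\sum_{j:u_j>0} r_jw_jg_j/u_j>0$, then $S$ can profit.*

**Proof:** For (i), let $\nu$ be a corner of $A^*$ with a negative entry. It also has a positive entry, since $\nu\cdot u=1$. Extend its support to a set $S$ of $d+1$ agents whose utilities form a basis of the affine functions on $A$. The projection of $A$ to $\mathbf R^S$ is the hyperplane $\nu\cdot x=1$. As $\nu$ has entries of both signs, some $g\in L$ is positive on $S$. For (ii), perturb $g$ slightly so that it is positive on $S$.

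In both cases put $u'=u+\epsilon g\in F$, for small $\epsilon>0$. An agent with $u_j=0$ vanishes on all of $A$ and is not in $S$. For $j\notin S$, put $r'_j=r_ju_j/u'_j$ if $u_j>0$, and $r'_j=r_j$ otherwise. Complete $r'$ on $S$ as follows.

- In case (i), use the unique values for which $r'\cdot x=r\cdot u$ for all $x\in A$.
- In case (ii), use the unique values for which $r'\in L^\perp$. Then
$$r'\cdot u'-r\cdot u=(r'-r)\cdot w=-\epsilon\sum_{j:u_j>0} r_jw_jg_j/u_j+O(\epsilon^2)<0 .$$

As $\epsilon\to0$ we have $r'\to r$, so $r'$ is positive and exposes $F$. The moneys $m=u\circ r$ and $m'=u'\circ r'$ agree outside $S$, and $|m'|\le|m|$. Replace their zero entries by the same tiny amount. By Lemma 2.5, every member of $S$ gains. ■

**Proof of Theorem 2.1** Lemmas 3.2 and 4.2 show that (a) implies (b). That (b) implies (c) is immediate. Lemma 4.3(i) shows that (c) implies (d), and Lemma 3.1 that (d) implies (a). ■

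## 5 Coalitions of Four Agents

**Lemma 5.1** *Let $F$ be a Pareto face that is not confluent, but whose proper faces are all confluent. Then $\dim F\le4$. If $\dim F=4$, then some coalition of four agents can profit.*

**Lemma 5.2** *There is an irrational market $P_5\subseteq[0,1]^5$ in which no coalition of at most three agents can profit.*

**Proof of Theorem 2.2** By Theorem 2.1, an irrational market has a minimal nonconfluent Pareto face. If its dimension is at most three, apply Lemma 4.3(i). Otherwise apply Lemma 5.1. The second statement is Lemma 5.2. ■

### 5.1 Proof of Lemma 5.1

The plan is to view $F$ from a corner with a negative coordinate. After a projective change of coordinates, all facets have 0/1 normals. Confluence of the lower faces then leaves too few facets to form a vertex in high dimension.

Assume $d=\dim F\ge4$. We regard each agent as an affine function on $A$, discard those that vanish identically, and rescale the others by positive rationals when convenient. Let $R=A\cap\mathbf R^n_+$, which is bounded. A *coordinate line* is a line in $A$ defined by the vanishing of some agents.

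**Claim 1** *Every coordinate line meets $R$.*

**Proof:** Since $F$ is bounded, the affine hull $H$ of some facet of $F$ meets the line in exactly one point. This point is a corner of $H$, so it is nonnegative. ■

Choose a corner $v$ of $A$ with the largest possible number of negative coordinates. Choose agents $y_1,\dots,y_d$ that are affine coordinates on $A$ with origin $v$. By Claim 1, every positive axis meets $R$. So an agent that is negative at $v$ has positive coefficients on all the $y_j$, and an agent that is zero at $v$ has nonnegative coefficients. Fix an agent $q$ that is negative at $v$, and rescale so that

$$q=y_1+\dots+y_d-1 .$$

Call an agent that is positive at $v$ a *cap*. Write a cap as

$$z=1-a\cdot y=b\cdot y-q,\qquad b=\mathbf 1-a .$$

Axis $j$ meets $R$ at a point with $y_j\ge1$, so $a_j\le1$. If $a_j<0$, then $e_j/a_j$ is a corner with more negative coordinates than $v$. Hence $a,b\in[0,1]^d$. Since $R$ is bounded, for each $j$ some cap has $a_j>0$.

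Call two facets *adjacent* if they meet in a face of codimension two.

**Claim 2** *Every facet of $F$ has an equation $y(K)=\kappa q$, with $K\subseteq[d]$ and $\kappa\ge1$. The sets $K$ of adjacent facets are nested or disjoint.*

**Proof:** The affine hull $H$ of a facet does not contain $v$, since $v$ would be one of its corners. So $H$ has an equation $c\cdot y=1$. If $c_j\ne0$, then $e_j/c_j$ is a corner of $H$, and $q\ge0$ there gives $0<c_j\le1$.

Suppose $c_i<c_j$. Then $H$ has a unique point at which $q$ and all $y_l$ with $l\ne i,j$ vanish. At this corner $y_i=(c_j-1)/(c_j-c_i)$, so $c_j=1$. Thus all entries of $c$ below 1 have a common value $\lambda\in[0,1)$. Let $K$ be the set of these entries, and take $\kappa=1/(1-\lambda)$.

Now suppose that two adjacent facets have $K\cap K'$, $K\setminus K'$ and $K'\setminus K$ all nonempty. On their intersection,

$$1=(\kappa+\kappa'-1)\,q-y(K\cap K')+y([d]\setminus(K\cup K')) .$$

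The agents appearing here are linearly independent on the intersection. Indeed, $q,y_1,\dots,y_d$ are independent on $A$, and every nonzero combination of the two facet equations involves some $y_j$ with $j\in K\triangle K'$. The negative coefficient contradicts Lemma 2.6. ■

Put $x=y/q$, and let $Q\subseteq\mathbf R^d_+$ be the image of $F\cap\{q>0\}$. This is a full-dimensional rational polyhedron. Its faces correspond to the faces of $F$ not contained in $\{q=0\}$, and its facets are $x(K)=\kappa$ with $K\neq\emptyset$. After division by $q$, a cap becomes $b\cdot x-1$, and the constant 1 becomes $p=x([d])-1$.

**Observation 5.1 (root test)** *Let $\ell$ be a line obtained from the affine hull of a proper face of $Q$ by setting some (possibly none) of the $x_j$ to zero. Suppose that $p$ is not constant on $\ell$. Then the nonconstant functions among $p$, the $x_j$ and the caps have at most two distinct roots on $\ell$.*

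To see this, map $\ell$ back to a line in the affine hull of the corresponding face of $F$. The root of $p$ goes to infinity, and a root of $q$ appears in its place. Three roots on $\ell$ would therefore give three distinct collinear corners. The agent vanishing at the middle one would be negative at one of the other two.

For a cap $z$, let $X$ be the support of $b$, and let $Y=[d]\setminus X$. The set $X$ is nonempty, since otherwise $z=-q$.

**Claim 3** *For every cap, each facet set $K$ lies in $X$ or in $Y$, so that $Q=Q_X\times Q_Y$. Moreover $|Y|\le1$, and if $|Y|=1$ then the number 1 is a vertex of $Q_Y$.*

**Proof:** Suppose $i\in K\cap X$ and $j\in K\cap Y$, and let $H$ be the affine hull of this facet of $F$. If $\kappa>1$, then $H$ has a corner on axis $j$ with $y_j>1$, and $z<0$ there. So $\kappa=1$, and $H$ is given by $y([d]\setminus K)=1$.

If $b$ vanished outside $K$, then on the facet we would have $0\le z=b\cdot y-y(K)\le-y_j$. This would make $H$ the hyperplane $y_j=0$, which contains $v$. So $b_l>0$ for some $l\notin K$. Set $q$, $z$ and all coordinates other than $y_i,y_j,y_l$ to zero. This determines a corner of $H$ with $y_l=1$ and $y_i=-b_l/b_i<0$, a contradiction. The first statement follows.

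Now let $Y\neq\emptyset$, and let $\xi$ be a vertex of $Q_Y$. It lies on a facet, so $\xi(Y)\ge1$. Apply the root test to $Q_X\times\{\xi\}$, setting all coordinates of $X$ but one, $x_i$, to zero. The roots of $x_i$, $z$ and $p$ are $0$, $1/b_i$ and $1-\xi(Y)$. Hence $\xi(Y)=1$. So the set $K$ of every facet through $\xi$ contains the support of $\xi$. The normals of these facets span $\mathbf R^Y$, so $\xi$ is a unit vector.

Suppose $|Y|\ge2$. The direction of an unbounded edge of $Q_Y$ is nonnegative and orthogonal to $|Y|-1$ independent 0/1 vectors. So it too is a unit vector, and

$$Q_Y=\operatorname{conv}\{e_i:i\in T\}+\operatorname{cone}\{e_i:i\in U\}$$

for some $T,U\subseteq Y$. Full dimension requires $T\cup U=Y$ and some $t\in T\cap U$. For any $i\ne t$, the face $x_i=0$ is then a facet, contrary to Claim 2. ■

Call a cap *fractional* if some entry of $b$ lies in $(0,1)$.

**Claim 4** *A fractional cap exists. For every fractional cap, $b$ is constant on $X$.*

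**Proof:** If no cap is fractional, then Claim 3 shows that $1-y_j$ is a cap for every $j$. The coordinate line given by $y_1=y_2=1$, $q=0$ and $y_l=0$ for $l\ge5$ satisfies $y_3+y_4=-1$. This contradicts Claim 1.

For the second statement, note that $|X|\ge d-1\ge3$. Suppose $b$ is not constant on some three indices of $X$. Set $q$, $z$ and all the other $y_l$ to zero. This defines a coordinate line on which $y([d])=1$ and $b\cdot y=0$. The three entries of $b$ are positive, so the line misses $R$. ■

Fix a fractional cap. Write its value on $X$ as $1/\theta$, where $\theta>1$, and put $k=|X|$ and $\sigma=x(X)$. The cap is then proportional to $\sigma-\theta$. Choose an irrational $\sigma_0$ in the interior of the range of $\sigma$ on $Q_X$, and define

$$B=Q_X\cap\{\sigma=\sigma_0\},\qquad \gamma=\sigma_0-\theta>0 .$$

The polytope $B$ has dimension $k-1$. Since $\sigma_0$ is irrational, each face of $B$ is the slice of a unique face of $Q_X$ of the same codimension, on which $\sigma$ is not constant.

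**Claim 5** *Each facet of $B$ has an equation $x(J)=\mu$, where either $(J,\mu)=(K,1)$ or $(J,\mu)=(X\setminus K,\gamma)$. If $Y\ne\emptyset$, only the second kind occurs. Adjacent facets $(J,\mu)$ and $(J',\mu')$ satisfy one of the following:*

1. *$\mu=\mu'$, and $J,J'$ are nested;*
2. *$\mu\neq\mu'$, and $J,J'$ are disjoint;*
3. *$\mu=\mu'=1$, $J,J'$ are disjoint, and $\theta=2$.*

**Proof:** A facet of $B$ comes from a facet $x(K)=\kappa$ with $\emptyset\ne K\subsetneq X$. Keep one coordinate of $K$ and one of $X\setminus K$, and set all others to zero. With $\sigma$ as parameter, the resulting line has roots $\kappa$, $1$ and $\theta$. So $\kappa\in\{1,\theta\}$, which gives the two kinds. If $Y\ne\emptyset$, we may instead hold the coordinate of $Y$ at the vertex 1. The roots are then $\kappa$, $0$ and $\theta$, so $\kappa=\theta$.

By Claim 2, the sets $K,K'$ of adjacent facets are nested or disjoint. If $K\subset K'$, then $\kappa\le\kappa'$, and we are in case 1 or 2. If they are disjoint, then $K\cup K'\ne X$, because $\sigma$ varies on the intersection. Keep one coordinate from each of $K$, $K'$ and $X\setminus(K\cup K')$. The roots are $\kappa+\kappa'$, $1$ and $\theta$. So $\kappa+\kappa'=\theta$, which forces case 3. ■

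We call $\mu$ the *mass* of the facet.

**Claim 6** *Every facet of $B$ has $|J|\le2$. If $(\{i,j\},\mu)$ is a facet, then the facets whose sets meet $\{i,j\}$ are exactly*

$$x_i\le\mu,\qquad x_j\le\mu,\qquad x_i+x_j\ge\mu .$$

**Proof:** Let $\Phi$ be a facet $(J,\mu)$ with $|J|\ge2$. By Claim 5, given $x(J)=\mu$, each adjacent facet constrains only coordinates inside $J$ or only coordinates outside $J$. Hence $\Phi=\Phi'\times\Phi''$, where $\Phi'\subseteq\mathbf R_+^J$ has dimension $|J|-1$.

Each facet of $\Phi'$ comes from a facet $(J',\mu)$ with $J'\subsetneq J$. Its equation is $x(J\setminus J')=0$, which forces $|J'|=|J|-1$. Since $\Phi'$ has at least $|J|$ facets, every $(J-i,\mu)$ with $i\in J$ is a facet of $B$, and $\Phi'$ is the whole simplex.

Looking at the points of $\Phi$, we see that the inequality of the facet $(J-i,\mu)$ is $x(J-i)\le\mu$. Looking at the points of that facet, we see that the inequality of $\Phi$ is $x(J)\ge\mu$. If $|J|\ge3$, the same argument applied to $J-i$ gives $x(J-i)\ge\mu$, a contradiction. So $J=\{i,j\}$, and the three stated facets exist.

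On $\Phi$, each of $x_i,x_j$ ranges over $[0,\mu]$. So no further facet has set $\{i\}$ or $\{j\}$, and hence none has set $\{i,j\}$. Finally, suppose $(\{j,l\},\mu')$ is a facet with $l\ne i$. On $\Phi$ we can make $x_j$ zero without changing $x_l$. So $\mu'\le x_l\le\mu'$ throughout $\Phi$. Then $\Phi$ lies in the different facet $(\{l\},\mu')$, which is impossible. ■

We call a facet a *singleton* or a *pair* according to $|J|$.

**Claim 7** *We have $Y=\emptyset$ and $d=4$, and some point of $B$ has a zero coordinate.*

**Proof:** If $Y\ne\emptyset$, then all masses equal $\gamma$, so adjacent facets are nested. By Claim 6, a singleton exists and is adjacent to at most one facet. This is impossible, since $\dim B\ge2$. So $Y=\emptyset$ and $k=d$.

If $d=4$ and there is a pair, then that facet contains a point with a zero coordinate, and we are done. So assume that $d\ge5$ or that there is no pair. We show that every vertex $x$ of $B$ has at most three positive coordinates.

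The vertex $x$ lies on an edge of $Q$, parametrized by $\sigma$. By the root test, each coordinate on this edge is constant or is a positive multiple of $\sigma-1$ or of $\sigma-\theta$. So the direction of the edge is nonnegative. It is orthogonal to $d-1$ independent 0/1 vectors, so it is a unit vector $e_h$. It follows that:

- $x_h>0$ and $x(X-h)\in\{1,\theta\}$;
- the facets of mass 1 through $x$ avoid $h$;
- the facets of mass $\gamma$ through $x$ contain $h$, so there are at most two, and at most one if there is no pair.

With at most one exception, every positive coordinate of $x$ belongs to a singleton through $x$. For otherwise there would be two coordinates lying in no facet through $x$, or a pair through $x$ with neither of its singletons. In either case we could move from $x$ in both directions $\pm(e_i-e_j)$.

Suppose $x$ has at least four positive coordinates. Then two singletons $\{i\},\{j\}$ of mass 1 pass through $x$. Under adjacency, the facets through $x$ form the graph of a $(d-2)$-dimensional polytope. Such a graph is $(d-2)$-connected by Balinski's theorem [Bal61]. So it stays connected when the facets of mass $\gamma$ are deleted.

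A path from $\{i\}$ to $\{j\}$ in the remaining graph cannot consist only of nested steps, since $x_i+x_j=2\neq1$. So case 3 of Claim 5 occurs, and $\theta=2$. Then $x(X-h)\le2=x_i+x_j$, so only $x_i,x_j,x_h$ are positive. This contradiction proves the bound of three, and so every vertex has a zero coordinate.

It remains to exclude $d\ge5$, where every vertex lies on at least four facets. The set of each facet through a vertex contains a positive coordinate. So without pairs, a vertex lies on at most three facets.

Otherwise choose a pair $T$, of mass $\gamma$ if possible, and a vertex $x$ off that facet. By Claim 6, both coordinates of $T$ are positive. The only facets that can pass through $x$ are the two singletons of $T$, and one singleton and one pair containing the third positive coordinate. So all four pass through $x$. Two singletons of mass $\gamma$ cannot do so, and hence $T$ has mass 1. By the choice of $T$, the other pair has mass 1 too. All three positive coordinates now lie in facets of mass 1 through $x$. These facets avoid $h$, which contradicts $x_h>0$. ■

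We finish the proof of Lemma 5.1 by finding the coalition. Let $\bar y\in F$ correspond to a point of $B$ with $x_l=0$. Claims 4 and 7 apply to every fractional cap. So each fractional cap has the form $q\,(\sigma/\theta'-1)$ with $\sigma=x([d])$. It is positive at $\bar y$, since it is nonnegative on $F$ and $\sigma_0$ is interior to the range of $\sigma$.

Let $w$ be the first point of axis $l$ that lies in $R$. It has $y_l\ge1$, and some agent $q'$ that is negative at $v$ vanishes there. Take $S=\{q'\}\cup\{y_j:j\ne l\}$, and let $g$ be the direction of axis $l$. The four agents of $S$ are affine coordinates that vanish at $w$, and $g$ is nonnegative on $S$.

Consider the sum $\sum_jr_jw_jg_j/u_j$ of Lemma 4.3(ii). A negative term comes from a cap that has $a_l>0$ and is positive at $w$. Such a cap has $a_l<1$, so it is fractional. Let $u$ tend to $\bar y$ from the relative interior of $F$. The negative terms stay bounded, while the term of agent $y_l$ tends to $+\infty$. So the sum becomes positive, and $S$ can profit. ■

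### 5.2 Proof of Lemma 5.2

Let $P_5$ be the down-closure of the tetrahedron with vertices $\frac12\mathbf 1$ and $(1,1,1,1,0)-e_i$ for $i=1,2,3$. The points of the tetrahedron satisfy

$$u_4=t,\qquad u_5=1-t,\qquad u_1+u_2+u_3=1+t,\qquad 1-t\le u_i\le t\quad(i\le3).$$

It is exposed by $(1,1,1,1,2)$. It is not confluent, because $1=u_1+u_2+u_3-u_4$. So $P_5$ is irrational.

Consider an equilibrium with rates $r$ and total money $M$. It lies in the tetrahedron. Since $u_5>0$, the vertex $\frac12\mathbf 1$ maximizes $r\cdot x$, so $r([5])=2M$. Let $\{i,j,l\}=\{1,2,3\}$. Comparison with the other three vertices gives (1) below, and (2)–(4) follow from (1) and $r([5])=2M$.

1. $M\le r_i+r_5$, with equality if $u_i<t$.
2. $M\ge r_j+r_l+r_4$, with equality if $u_i<t$.
3. $r_5\ge r_i+r_4$, with equality if $u_j,u_l<t$.
4. $M\le 2r_5-r_4$, with equality if $u_1,u_2,u_3<t$.

Suppose that a coalition of at most three agents profits, and mark the new equilibrium with primes. By continuity we may assume $M'<M$. An agent who does not gain is outside the coalition, so her rate does not fall. We show in each case that $M'\ge M$, a contradiction.

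**Case $t'>t$.** Agent 5 loses, so $r_5'>r_5$. If some $i\le3$ does not gain, then $u_i'<t'$, and (1) gives $M'=r'_i+r'_5>M$.

Otherwise agents 1, 2 and 3 all gain, each by less than $t'-t$. So $u'_i<t'$ for all $i\le 3$. One of the agents $1,\dots,4$ is outside the coalition. If it is agent 4, then $r'_4<r_4$, and (4) gives $M'>M$. If it is $i\le3$, then $r_i<r_5$ by (3), and

$$r_i-r_i'=r_i\,\frac{u_i'-u_i}{u_i'}<r_5\,\frac{t'-t}{1-t'}=r_5'-r_5 .$$

So (1) gives $M'>M$.

**Case $t'\le t$.** Here $r_4'\ge r_4$, and at most two of the agents 1, 2, 3 gain. If $j$ and $l$ gain, then $u_j,u_l<t$, $u_i'<t'$ and $r'_i>r_i$. By (1) and (3),

$$M\le2r_i+r_4<2r_i'+r_4'\le M' .$$

Otherwise there is an $i\le3$ with $u_i<t$ such that neither $j$ nor $l$ gains. (The only exception is $t=\frac12$, where $u'=u$ and nobody gains.) Then (2) gives $M'\ge M$. ■

## 6 Competition Monotonicity

**Proof of Theorem 2.3** Let $g$ be the direction of a Pareto edge exposed by $r>0$. Since $r\cdot g=0$, it has entries of both signs. If it has at least three nonzero entries, orient it so that $g_i,g_j>0$ for two distinct agents $i,j$.

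Take $u$ in the relative interior of the edge, and put $u'=u+\epsilon g$. For $l\ne i$, put $r_l'=r_lu_l/u_l'$, or $r'_l=r_l$ if $u_l=0$. Choose $r'_i$ so that $r'\cdot g=0$. For small $\epsilon$, the vector $r'$ exposes the edge. We have $(r_l'-r_l)g_l\le0$ for all $l\ne i$, so $r_i'\ge r_i$. Thus $u'\circ r'$ differs from $u\circ r$ only by an increase in the money of $i$, and yet $j$ gains. By Lemma 2.5, the market is not competition monotone.

Conversely, suppose that every Pareto edge changes two coordinates. Let $F$ be a Pareto face that contains a positive point and is exposed by a rational $\rho>0$. Then $L$ is spanned by vectors $e_i/\rho_i-e_j/\rho_j$. These define a graph on the agents, and $A$ is given by one equation $\sum_{j\in D}\rho_ju_j=\beta_D$ for each component $D$. An equilibrium that lies in $A$ and has rates in $L^\perp$ therefore satisfies

$$u_j=\frac{\beta_D}{\rho_j}\cdot\frac{m_j}{m(D)}\qquad(j\in D).$$

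This formula shows that the market is rational. It is also nonincreasing in $m_i$ for $i\ne j$.

Now let $m_i=t$ vary. As in Lemma 4.2, for each $t$ there are $t_k$ strictly decreasing to $t$ such that a single such formula holds at $t$ and at all the $t_k$. So $u_j(t_k)\le u_j(t)$. For any $\epsilon>0$, the continuous function $u_j(t)-\epsilon t$ therefore attains its minimum over any closed interval only at the right endpoint. Hence $u_j$ is nonincreasing. ■

A rational market need not be competition monotone. The market $u_1+u_3\le1$, $u_2+u_3\le1$ has $u_3=m_3/|m|$, but it has a Pareto edge with direction $(1,1,-1)$.

## 7 Recognizing Rational Markets

The two lemmas of this section prove Theorem 2.4.

**Lemma 7.1** *Rationality of a market $P=\{u\ge0:Cu\le\mathbf 1\}$, with $C\ge 0$, can be decided in polynomial time.*

**Proof:** Let $P^*=\{\rho\ge0:\rho\cdot u\le1\text{ for all }u\in P\}$. By LP duality, this is the down-closure of the convex hull of the rows of $C$, and it is a market. Let $u$ and $r$ be the equilibrium and rates of $P$ at $m$. Then $r/|m|$ lies in $P^*$ and maximizes $u\cdot\rho$ there, so it is the equilibrium of $P^*$ at $m$. Hence $P$ is rational if and only if $P^*$ is.

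By Theorem 2.1 and Lemma 5.1, it suffices to test the Pareto faces of $P^*$ of dimension at most four. Each is affinely spanned by at most five rows of $C$.

For every set of at most five rows, consider the face of $P$ on which those rows are tight. If it is nonempty, compute a point $u$ of its relative interior by linear programming. If $u>0$, the rows tight at $u$ span a Pareto face of $P^*$, and all the required faces arise in this way. When this face has dimension at most four, list its corners by trying all sets of at most four vanishing coordinates, and check their signs. ■

**Lemma 7.2** *For markets described with auxiliary variables, deciding rationality and deciding competition monotonicity are both coNP-complete.*

**Proof:** Every Pareto face is exposed by a positive vector of polynomial size, and its affine hull can then be computed by linear programming. A corner with a negative entry certifies irrationality. An edge direction with at least three nonzero entries certifies the failure of competition monotonicity. So both problems are in coNP.

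It is NP-hard to decide whether a cubic graph has a cut with more than $\beta$ edges [Yan78]. Take one agent for each vertex, and define two markets.

- $P_1$ is the linear Fisher market in which each edge is a unit good, valued at 1 by its two ends. The maximum of $u(S)$ over $P_1$ is $(3|S|+\operatorname{cut}(S))/2$.
- $P_0$ is given by $0\le u_i\le\frac32+t_i$, $t\ge0$ and $\sum_it_i\le\beta/2$. It is the polymatroid with constraints $u(S)\le(3|S|+\beta)/2$ for nonempty $S$.

Thus $P_1\subseteq P_0$ exactly when no cut has more than $\beta$ edges. Let

$$P=\operatorname{conv}\big((P_0\times[0,1]^5)\ \cup\ (P_1\times P_5)\big).$$

The standard formulation for the convex hull of two polytopes describes $P$ in polynomial size with auxiliary variables.

If $P_1\subseteq P_0$, then $P=P_0\times[0,1]^5$ is a polymatroid. So it is rational and competition monotone [JV10]. Otherwise some $r>0$ has a larger maximum over $P_1$ than over $P_0$. For small $\epsilon>0$, the vector $(r,\epsilon(1,1,1,1,2))$ then exposes the product of a face of $P_1$ with the tetrahedron of Section 5.2. This face is not confluent. By Theorems 2.1 and 2.3, $P$ is neither rational nor competition monotone. ■

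## 8 Discussion

For EG markets we now have

$$\text{competition monotone}\ \subsetneq\ \text{transfer monotone}\ =\ \text{rational}.$$

This gives an economic reason for the theorem of [CDV06] that markets with two agents are rational. One agent cannot gain by discarding money, and the two together cannot gain because the equilibrium is Pareto optimal.

We leave two questions open.

1. Four agents are needed in general. Do two suffice in uniform utility allocation markets? If so, every irrational market of that kind would have an agent who gains by giving up money.
2. Transfer monotonicity makes sense when the feasible set is convex but not a polytope. The equivalence with rationality then fails: the nonnegative part of the unit ball has $u_i=\sqrt{m_i/|m|}$, which is transfer monotone and irrational. Which convex sets are transfer monotone?
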